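\documentclass[runningheads]{llncs}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bm}[1]{\mathbf{#1}}
\newcommand{\Sat}{\mathrm{Sat}}

\begin{document}
\title{Complexity Trichotomy for Monomial and Linear Arithmetic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\sloppy

\begin{abstract}
We study quantifier-free linear arithmetic over the non-negative integers, conjoined with inequalities $x\le p(\bm y)$ for $p\in P$ and $x\ge q(\bm y)$ for $q\in Q$. Here $P$ and $Q$ are sets of non-linear polynomials with non-negative integer coefficients. We determine all pairs $(P,Q)$ for which satisfiability is in NP: one set must be empty and the other must meet a syntactic condition, which for monomials says that no exponent equals one. All other pairs are NEXPTIME-hard, and they are NEXPTIME-complete if one set is empty. When the polynomials are all monomials, or all univariate, we also determine decidability: an explicit criterion shows each problem to be NP-complete, NEXPTIME-complete or undecidable. For example, $x\le y^3$ and $x\ge y^2$ can be used together without losing decidability.
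\end{abstract}

\section{Introduction}

Decision procedures for logics that count often end in a system of inequalities between cardinalities. If sets are combined only by Boolean operations, the system is linear and the problem is in NP \cite{KR07}. A function on a Cartesian product adds an inequality between a variable and a monomial, because an image is no larger than its domain \cite{GMWK02,YPK10}. We determine the cost of each set of such inequalities.

\smallskip\noindent\textbf{Earlier work.}
Raya, Hamza and Kun\v{c}ak \cite{RHK22} proved that linear arithmetic remains in NP when atoms $x\le y^n$ are added, and also when atoms $x\ge y^n$ are added. They noted that admitting both kinds, with unrestricted exponents, is undecidable. For the prequadratic atoms $x\le yz$, Givan, McAllester, Witty and Kozen \cite{GMWK02} gave a NEXPTIME procedure and conjectured membership in NP. Cantone \cite{Can26} recently refuted the conjecture by proving NEXPTIME-hardness. He also showed that explicit bounds on the differences $|y-z|$ restore membership in NP. These results leave open where the boundary of NP lies among other monomials and polynomials, and whether the two directions can ever be combined.

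\smallskip\noindent\textbf{The boundary of NP.}
All polynomials in our atoms have non-negative integer coefficients. We extend both NP theorems of \cite{RHK22} to a class of polynomials that we call \emph{tame}. It contains all univariate polynomials, all monomials without an exponent one, and polynomials such as $y^2+yz+z^2$. The polynomials may be part of the input, with binary exponents, and logarithmically many products $yz$ may be added in the same direction (Theorems~\ref{thm:more} and~\ref{thm:less}).

No further polynomial can be admitted without such a restriction. A single polynomial that is not tame makes the problem NEXPTIME-complete, in either direction. Any two non-linear polynomials used in opposite directions make it NEXPTIME-hard (Theorem~\ref{thm:np}). Since NP differs from NEXPTIME, this describes the NP cases unconditionally.

\smallskip\noindent\textbf{The boundary of decidability.}
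Suppose that both directions are used, and that the polynomials are all monomials or all univariate. Then the problem is NEXPTIME-complete or undecidable, according to an arithmetic condition on the exponents (Theorem~\ref{thm:mixed}). In particular, atoms $x\le y^a$ and $x\ge y^b$ with fixed $a,b\ge2$ give a decidable problem exactly when $a$ and $b$ are multiplicatively independent. Table~\ref{tab} lists examples.

\begin{table}[ht]
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\hline
$x\le{}$ & $x\ge{}$ & Complexity & Source\\
\hline
$y^n$ & none & NP-complete & \cite{RHK22}\\
none & $y^n$ & NP-complete & \cite{RHK22}\\
$yz$ & none & NEXPTIME-complete & \cite{GMWK02,Can26}\\
\hline
$y^2z^3$ & none & NP-complete & Theorem~\ref{thm:np}\\
none & $y^2z^3$ & NP-complete & Theorem~\ref{thm:np}\\
$y^2z$ & none & NEXPTIME-complete & Theorem~\ref{thm:np}\\
none & $yz$ & NEXPTIME-complete & Theorem~\ref{thm:np}\\
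$y^3$ & $y^2$ & NEXPTIME-complete & Theorem~\ref{thm:mixed}\\
$y^2z^2$ & $y^3$ & NEXPTIME-complete & Theorem~\ref{thm:mixed}\\
$y^2z^2,\ y^5z^5$ & $y^3$ & undecidable & Theorem~\ref{thm:mixed}\\
\hline
\end{tabular}
\caption{Linear arithmetic with the indicated right-hand sides.}
\label{tab}
\end{table}

\noindent\textbf{Origin of the techniques.}
The one-sided procedures develop two ideas of \cite{RHK22}: comparing the supports of step vectors and truncating their coefficients. Substituting for small factors comes from \cite{GMWK02}. Our NEXPTIME lower bounds are reductions from Cantone's theorem. Section~\ref{sec:oneside} also adapts two devices from his proof, Sylvester's reciprocal identity and a sum of four complementary products. Short definitions of scaling by huge constants play a similar role for arithmetic with divisibility \cite{BCP26}. Comparing degrees along a monomial curve is a standard method, used for instance in \cite{KLM26}. Forcing consecutive powers by finite differences is the idea behind B\"uchi's problem \cite{PPV10}, but we need no result about that problem.

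\smallskip\noindent\textbf{Organization of the paper.}
Section~\ref{sec:bg} contains the definitions and a normal form. Sections~\ref{sec:more} and~\ref{sec:less} give the procedures for each direction. Section~\ref{sec:hard} proves the lower bounds, and Section~\ref{sec:mixed} treats decidability when the directions are mixed. Section~\ref{sec:logic} transfers the results to sets with function images, and Section~\ref{sec:concl} concludes.

\section{Background and Initial Analysis}\label{sec:bg}

\subsection{Basic definitions and facts}

\textbf{Families of constraints.}
Variables range over $\N=\{0,1,\dots\}$, and logarithms are to base two. A \emph{linear formula} is a Boolean combination of linear inequalities with integer coefficients. Polynomials in atoms have coefficients in $\N$ and are given as sums of monomials. Coefficients and exponents are written in binary. The exponents of a monomial are those of the variables that occur in it.

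\begin{definition}
Let $P,Q$ be sets of such polynomials, all of degree at least two. A \emph{$(P,Q)$-constraint} is a conjunction of a linear formula, \emph{less-than atoms} $x\le p(\bm y)$ with $p\in P$, and \emph{more-than atoms} $x\ge q(\bm y)$ with $q\in Q$. The arguments are variables, not necessarily distinct. The satisfiability problem is denoted $\Sat(P,Q)$.
\end{definition}

If $P$ or $Q$ is infinite, the input is promised to use only their members. Our procedures do not need to know the sets, and each lower bound uses finitely many members. We write $\bowtie$ for one of $\le,\ge$, and call $x\bowtie yz$ a \emph{product atom}. Linear terms in atoms abbreviate fresh variables equated to those terms.

\begin{definition}
A polynomial $p$ is \emph{tame} if, for every monomial $\mu$ of $p$ of degree at least two and every variable $z$ of $\mu$, some monomial of $p$ is divisible by $z^2$ and contains only variables of $\mu$. An atom is tame if its polynomial is.
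\end{definition}

\begin{definition}\label{def:sep}
Let $P,Q$ be non-empty, and let the members of $P\cup Q$ be all monomials or all univariate. The pair is \emph{separated} if both of the following hold.
\begin{enumerate}
\item[(S1)] No non-empty product of degrees of univariate members of $P$ equals a non-empty product of degrees of univariate members of $Q$. Factors may be repeated.
\item[(S2)] If there are multivariate monomials, they all lie in one of the two sets. Moreover, some prime divides all their exponents and no degree of a member of the other set.
\end{enumerate}
\end{definition}

\noindent\textbf{Linear systems.}
Let $S$ be a system $A\bm x\ge\bm c$ over $\N^n$. Let $W$ be the product, over its rows, of one plus the sum of the absolute values of the coefficients and the constant. Put $T(S)=(2n+1)W+1$. Then $\log T(S)$ is polynomial in the size of $S$. The next lemma is standard \cite[Chapter~17]{Sch86}.

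\begin{lemma}\label{lem:dec}
Every solution of $S$ can be written as
\begin{equation}\label{eq:dec}
\bm x^*=\bm a+\sum_{i=1}^m\alpha_i\bm b^i,\qquad m\le n,\quad 1\le\alpha_1\le\dots\le\alpha_m,
\end{equation}
where $\alpha_i\in\N$, $\bm a\in\N^n$ solves $S$, $\bm b^i\in\N^n$, $A\bm b^i\ge\bm 0$, $\|\bm a\|_\infty\le(n+1)W$ and $\|\bm b^i\|_\infty\le W$.
\end{lemma}
\begin{proof}
The number $W$ bounds all subdeterminants of the augmented matrix. By Cramer's rule it bounds the vertices of $\{\bm x\ge\bm0: A\bm x\ge\bm c\}$ and suitable integer generators of its extreme rays. By Carath\'eodory's theorem, $\bm x^*$ is a convex combination of vertices plus a non-negative combination of at most $n$ generators. Move the fractional parts of the latter coefficients into $\bm a$, and drop zero terms. \qed
\end{proof}

Any other choice of $\alpha_i\in\N$ in \eqref{eq:dec} also solves $S$. The \emph{level} $\ell(v)$ of a variable $v$ is the largest $i$ such that $\bm b^i$ is non-zero at $v$, or $0$ if there is none. Put $\alpha_0=1$. A variable with value $v^*\ge1$ satisfies
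\begin{equation}\label{eq:level}
\alpha_{\ell(v)}\le v^*<T(S)\,\alpha_{\ell(v)}.
\end{equation}
We use Farkas' lemma in the following form. A linear form that is non-negative wherever $\lambda_1,\dots,\lambda_j$ are non-negative is a non-negative combination of linearly independent forms among them.

\smallskip\noindent\textbf{Computational complexity.}
Reductions are polynomial-time many-one. Linear formulas are NP-hard to satisfy, and $\mathrm{NP}\ne\mathrm{NEXPTIME}$ by the nondeterministic time hierarchy theorem \cite{AB09}. Solvability of polynomial equations over $\N$ is undecidable \cite{Mat93}. We also use the following result.

\begin{theorem}[Cantone {\cite[Theorem~2]{Can26}}]\label{thm:can}
Satisfiability over $\N$ of conjunctions of linear inequalities and atoms $x\le yz$ is NEXPTIME-complete.
\end{theorem}

An atom $x\bowtie p(\bm y)$ can be checked at given values in polynomial time: use repeated squaring and cap all intermediate results at $x+1$.

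\subsection{Normal Form of Constraints}

\begin{lemma}\label{lem:normal}
A nondeterministic polynomial-time procedure maps a constraint to $S\land C$, where $S$ is a linear system and $C$ is a conjunction of atoms, with these properties.
\begin{enumerate}
\item The solutions of the input are the projections of the solutions of the outputs.
\item The system $S$ forces every variable of $C$ to be positive.
\item Each atom of $C$ arises from its own input atom, in the same direction, by setting some arguments to zero and deleting the affine part.
\item An atom $x\bowtie p(\bm y)$ of $C$ that arises from a tame atom satisfies $p(\bm y)\ge\max_j y_j^2$ at positive arguments.
\end{enumerate}
\end{lemma}
\begin{proof}
Guess truth values for the linear inequalities that make the linear formula true. Give each atom fresh distinct copies of its arguments. Guess which arguments are zero, record the guess in $S$, and delete the monomials that vanish.

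What remains of a polynomial is $l+p$, with $l$ affine and all monomials of $p$ of degree at least two. If $p=0$, move the atom to $S$. Otherwise replace it by $x\bowtie l+x'$, $x'\ge1$ and $x'\bowtie p$, with $x'$ fresh. We regard only the variables occurring in $p$ as its arguments.

For item 4, take an argument $z$ and a monomial of $p$ containing it. The monomial divisible by $z^2$ that tameness provides has survived both deletions. \qed
\end{proof}

We keep the name \emph{tame} for the atoms in item 4. The next lemma removes products with a small factor.

\begin{lemma}\label{lem:prod}
Let $\bm x^*$ solve a normal form $S\land C$ with $k$ product atoms. One can replace some product atoms $x\bowtie yz$ by linear constraints $y=c$, $x\bowtie cz$, possibly after swapping the factors, so that the enlarged system $S'$ satisfies:
\begin{enumerate}
\item $\bm x^*$ solves $S'$, and $\log T(S')\le7^k\log T(S)$;
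\item both factors of each remaining product atom are at least $T(S')$ in $\bm x^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
While some factor has a value $c$ below the current threshold $T$, make the replacement. This adds three rows, each multiplying $W$ by $c+2\le T^2$. The new threshold is at most $T^7$, and there are at most $k$ steps. \qed
\end{proof}

Such a replacement is sound for every $c$, so a procedure may guess $S'$.

\section{Satisfiability of More-Than-Polynomial Constraints}\label{sec:more}

Solutions here may have exponentially many bits, as a chain $x_1\ge2$, $x_{i+1}\ge x_i^2$ shows. As in \cite{RHK22}, the certificate specifies only the small coefficients.

\begin{theorem}\label{thm:more}
Consider constraints of size $s$ that have only more-than atoms, of which $k$ are product atoms and the rest are tame. Satisfiability is decidable in nondeterministic time $2^{O(k)}s^{O(1)}$.
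\end{theorem}
\begin{proof}
Suppose there is a solution $\bm x^*$. Apply Lemmas~\ref{lem:normal} and~\ref{lem:prod}, put $T=T(S')$, and decompose $\bm x^*$ for $S'$ by Lemma~\ref{lem:dec}. Let $h$ be the number of $i\ge1$ with $\alpha_i<T$. Call a variable \emph{low} if its level is at most $h$. We claim that each remaining atom $x\ge p(\bm y)$ is of one of two types:
\begin{enumerate}
\item[(i)] all its variables are low;
\item[(ii)] $\ell(x)>h$, and $\ell(x)>\ell(y_j)$ for all $j$.
\end{enumerate}
This is clear if all arguments are low. Otherwise $\max_jy_j^*\ge T$. Then $x^*\ge T\max_jy_j^*$, by Lemma~\ref{lem:normal} for a tame atom and by Lemma~\ref{lem:prod} for a product atom. Now \eqref{eq:level} gives (ii).

The procedure guesses $S'$, the vectors $\bm a,\bm b^i$, the index $h$ and $\alpha_1,\dots,\alpha_h$. These take $2^{O(k)}s^{O(1)}$ bits and determine the values of the low variables. It checks that $\bm a$ solves $S'$ and that the $\bm b^i$ solve its homogeneous part. It then checks that each atom has type (i) or (ii), and that those of type (i) hold.

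If the checks succeed, choose $\alpha_{h+1},\dots,\alpha_m$ in this order. When $\alpha_i$ is chosen, all variables of smaller level have their final values, and every variable of level $i$ will be at least $\alpha_i$. A large enough $\alpha_i$ therefore satisfies all atoms of type (ii) with $\ell(x)=i$. The result is a solution. \qed
\end{proof}

\section{Satisfiability of Less-Than-Polynomial Constraints}\label{sec:less}

In this direction the certificate is a solution.

\begin{theorem}\label{thm:less}
Consider a constraint of size $s$ that has only less-than atoms, of which $k$ are product atoms and the rest are tame. If it is satisfiable, it has a solution with $2^{O(k)}s^{O(1)}$ bits. Hence satisfiability is decidable in nondeterministic time $2^{O(k)}s^{O(1)}$.
\end{theorem}
\begin{proof}
Take $\bm x^*$, $S'$, $T$ and the decomposition as in the previous proof, and let
\[
\bm x'=\bm a+\sum_{i=1}^m\min(\alpha_i,T)\,\bm b^i .
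\]
This vector solves $S'$ and is at most $\bm x^*$ in each coordinate. Every coordinate is below $T^2$, and is either unchanged or at least $T$.

In a remaining product atom both factors are still at least $T$, so the atom holds. In a tame atom with a changed argument, the right-hand side is at least $T^2$, so it holds too. In any other atom the right-hand side is unchanged and the left-hand side has not grown. \qed
\end{proof}

\begin{corollary}\label{cor:nexp}
If $P$ or $Q$ is empty, then $\Sat(P,Q)$ is in NEXPTIME.
\end{corollary}
\begin{proof}
Compute each polynomial by a polynomial-size circuit with additions, products and non-negative constants. Introduce a variable $u$ for each gate, with the inequality $u\bowtie v+v'$ or $u\bowtie vv'$ in the common direction of the atoms. Monotonicity shows that satisfiability is preserved. Apply Theorem~\ref{thm:more} or~\ref{thm:less}. \qed
\end{proof}

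\section{Satisfiability Beyond the Tame Fragments}\label{sec:hard}

\begin{theorem}\label{thm:np}
Let $P,Q$ be sets of polynomials of degree at least two with coefficients in $\N$.
\begin{enumerate}
\item If one set is empty and all members of the other are tame, then $\Sat(P,Q)$ is NP-complete.
\item If one set is empty and some member of the other is not tame, then $\Sat(P,Q)$ is NEXPTIME-complete.
\item If neither set is empty, then $\Sat(P,Q)$ is NEXPTIME-hard.
\end{enumerate}
In particular, $\Sat(P,Q)$ is in NP only in the first case.
\end{theorem}

Item 1 and the upper bound in item 2 follow from the preceding sections. We prove the two lower bounds by defining multiplication on a large interval.

\subsection{Bounded Multiplication}

A \emph{set-up} is a satisfiable constraint $\Psi$, whose variables we call parameters. A constraint $\theta$ \emph{defines} a relation $R$ under $\Psi$ if, for every solution of $\Psi$, existentially quantifying the auxiliary variables of $\theta$ gives exactly $R$. Copies of $\theta$ share the parameters and have fresh auxiliary variables. \emph{Multiplication up to $M$} is the relation $t\le M\land u\le M\land x=tu$.

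It suffices to construct, in time polynomial in $r$, a set-up and a definition of multiplication up to some $M\ge2^{2^r}$. Indeed, by Theorem~\ref{thm:less}, a satisfiable instance of the problem in Theorem~\ref{thm:can} has a solution below $2^{2^r}$, with $r$ polynomial in its size. Replace each of its atoms $x\le yz$ by $x\le x'\land x'=yz$, using bounded multiplication, and conjoin the set-up.

In this section, implied constants depend only on the one or two polynomials being used. We need a weak form of Waring's theorem, obtained greedily.

\begin{lemma}\label{lem:greedy}
Let $f\in\N[y]$ be non-constant with $f(0)=0$. There is a constant $\rho_0\ge2$ such that, for all $j$, every $N\le2^{2^j}$ can be written as $\sum_{l=1}^{m}f(v_l)+\rho$, with $m=\rho_0(j+1)$, $v_l\in\N$ and $0\le\rho\le\rho_0$.
\end{lemma}
\begin{proof}
Let $d=\deg f$ and take the largest $v$ with $f(v)\le N$. Then
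\[
N-f(v)<f(v+1)-f(v)=O(N^{1-1/d}).
\]
This is at most $N^{1-1/(2d)}$ once $N$ exceeds a constant. After $O(j+1)$ such steps the remainder is bounded by that constant. Pad the sum with terms $f(0)$. \qed
\end{proof}

\subsection{One Polynomial That Is Not Tame}\label{sec:oneside}

Suppose that $\mu$ and $z$ violate tameness for $p$, and that atoms $x\bowtie p$ are available. Set the variables outside $\mu$ to zero, and identify those other than $z$. This gives
\[
p(y,z)=f(y)z+g(y),\qquad f,g\in\N[y],\quad f\text{ non-constant}.
\]

\begin{lemma}\label{lem:scale}
Let $M$ exceed a suitable constant. If $\sigma$ defines $x=Mz$ on all of $\N^2$, then multiplication up to $M$ is defined by $O(1)$ copies of $\sigma$ and $O(1)$ further atoms.
\end{lemma}
\begin{proof}
With $O(1)$ copies of $\sigma$ we can multiply any variable, or the constant $1$, by a fixed polynomial in $M$. Put $H=M^4$ and $K=M^\kappa$, where $\kappa\ge1$ is a fixed integer greater than $4\deg g$. For $0\le t,u\le M$ we have
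\[
p(H+t,Ku)=Kf(H)u+Kf'(H)\,tu+\varepsilon,
\]
where $\varepsilon=Ku\bigl(f(H+t)-f(H)-f'(H)t\bigr)+g(H+t)$ is a non-negative integer. The bracket is $O(M^2f'(H)/H)$ by Taylor's formula. Also $g(H+t)=O(K/M)$ and $f'(H)\ge1$. Thus $\varepsilon=O(Kf'(H)/M)$, and $\varepsilon<Kf'(H)$ for large $M$. It follows that
\begin{align*}
x\le tu&\iff Kf(H)u+Kf'(H)x\le p(H+t,Ku),\\
x\ge tu&\iff Kf(H)u+Kf'(H)(x+1)-1\ge p(H+t,Ku).
\end{align*}
So $x\bowtie tu$ is definable on this range. Following \cite[Lemma~4]{Can26}, impose $t,u\le M$ and
\[
x\bowtie tu,\quad x_1\bowtie(M-t)u,\quad x_2\bowtie t(M-u),\quad x_3\bowtie(M-t)(M-u),
\]
together with $x+x_1+x_2+x_3=M^2$. The four products add up to $M^2$, so all four inequalities must be equalities. \qed
\end{proof}

It remains to define scaling by a doubly exponential number. Fix a large constant $L_0$, and put $U_i=L_i+1$ and $L_{i+1}=L_iU_i$. Then $L_i\ge2^{2^i}$, $\log\log U_i=O(i+1)$, and
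\begin{equation}\label{eq:syl}
L_i=L_0\prod_{j<i}U_j,\qquad \frac1{L_0}=\frac1{L_i}+\sum_{j<i}\frac1{U_j}.
\end{equation}

\begin{lemma}\label{lem:ladder}
In time polynomial in $i$ one can construct a set-up and, under it, a definition $\sigma_i$ of $x=L_iz$ with $O((i+1)^2)$ atoms and a definition $\tau_i$ of $x\bowtie U_iz$ with $O(i+1)$ atoms.
\end{lemma}
\begin{proof}
Suppose that $\tau_j$ has been constructed for all $j<i$.

\emph{Construction of $\sigma_i$.} Composing the $\tau_j$ and multiplying by $L_0$ defines $x\bowtie L_iz$. Add variables $u_j$ and the constraints
\[
x\bowtie U_ju_j\quad(j<i),\qquad L_0\Bigl(z+\sum_{j<i}u_j\Bigr)\bowtie x .
\]
They imply $z+\sum_{j<i}x/U_j\bowtie x/L_0$, which by \eqref{eq:syl} says $L_iz\bowtie x$. Hence $x=L_iz$. Conversely, if $x=L_iz$, the integers $u_j=x/U_j$ satisfy the constraints. Each $\tau_j$ is used twice, which gives the size bound.

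\emph{Construction of $\tau_i$.} Let $\bar f=f-f(0)$. For a fixed $c$, composing $c$ copies of $\sigma_i$ defines scaling by $L_i^c$. Lemma~\ref{lem:scale} then gives multiplication up to $L_i^c$. For suitable $c$, this lets us evaluate $f$ and $g$ exactly at arguments up to $U_i$. The number $U_i$ itself is available from $\sigma_i$ with $z=1$. Add to the set-up new parameters subject to
\[
v_l\le U_i,\quad f_l=\bar f(v_l),\quad g_l=g(v_l)\quad(1\le l\le m),\qquad
\sum_lf_l+\rho=U_i,\quad\rho\le\rho_0 .
\]
By Lemma~\ref{lem:greedy}, these conditions are satisfiable with $m=O(i+1)$. Let $\tau_i$ be
\[
x_l+f(0)z+g_l\bowtie p(v_l,z)\quad(1\le l\le m),\qquad x\bowtie\rho z+\sum_lx_l .
\]
The term $\rho z$ is defined by a disjunction over the constantly many values of $\rho$. The $l$th atom is equivalent to $x_l\bowtie f_lz$, so $\tau_i$ defines $x\bowtie U_iz$.

The constraint $\tau_i$ refers to the new parameters but contains no copy of $\sigma_i$. Thus it has $O(i+1)$ atoms, while stage $i$ adds $O((i+1)^3)$ atoms to the set-up. \qed
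\end{proof}

Applying Lemma~\ref{lem:scale} to $\sigma_r$ proves item 2 of Theorem~\ref{thm:np}.

\subsection{Two Polynomials in Opposite Directions}

Take $p\in P$ and $q\in Q$. After identifying variables and removing constant terms, we may assume that they are univariate, of degree at least two, and zero at $0$. The first lemma below enlarges the range of multiplication at the price of a longer definition. The second restores constant length.

\begin{lemma}\label{lem:extend}
Let $M\le2^{2^j}$ exceed a suitable constant and be the value of a parameter. If $\theta$ defines multiplication up to $M$, then multiplication up to $M^2$ is defined by $O(j+1)$ copies of $\theta$ and $O(j+1)$ further atoms.
\end{lemma}
\begin{proof}
Represent numbers below $M^5$ by five digits in base $M$. With $O(1)$ copies of $\theta$ we can define $M^2$, and split any variable of value at most $M^2$ into digits. Each step of schoolbook addition or multiplication handles a number below $M^2$. So these operations on digit vectors, with overflow forbidden, also take $O(1)$ copies.

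Given $t,u\le M^2$, introduce $v_l,v_l'\le M^2$ and $\rho,\rho'\le\rho_0$. Check on digit vectors that
\[
tu=\sum_{l=1}^mp(v_l)+\rho=\sum_{l=1}^mq(v_l')+\rho' .
\]
Lemma~\ref{lem:greedy} provides such representations with $m=O(j+1)$. They satisfy the bounds because $p(v),q(v)\ge v^2$ and $tu\le M^4$. No intermediate value exceeds $M^4$. Finally impose
\[
\sum_lq(v_l')+\rho'\ \le\ x\ \le\ \sum_lp(v_l)+\rho ,
\]
using one atom for each term. This holds exactly when $x=tu$. \qed
\end{proof}

\begin{lemma}\label{lem:compress}
There are a fixed $(P,Q)$-constraint $\theta$ and a fixed system $\Theta(M,\bm c)$ of polynomial equations and inequalities with the following property. For all large $M$, the system has a unique solution $\bm c$, its entries are $M^{O(1)}$, and with parameters $M,\bm c$ the constraint $\theta$ defines multiplication up to $M$.
\end{lemma}
\begin{proof}
Put $N=2M$. By $2tu=(t+u)^2-t^2-u^2$, it suffices to define $w\le t^2$ and $w\ge t^2$ for $t\le N$ and $w\le N^2$. Let $(f,g)=(p,q)$ for the first relation and $(f,g)=(q,p)$ for the second.

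If $f(t)=\alpha t^2+\beta t$, use the atom $\alpha w+\beta t\bowtie f(t)$. Suppose then that $\deg f\ge3$. Put $H=N^{5\deg g}$ and $\eta=f''(H)\ge H$. Let $G$ be determined by
\[
g'(G-1)<\eta\le g'(G).
\]
Then $G\le\eta$ and $G=\Omega(N^5)$. For $0\le\delta\le N^2$ we have $g'(G+\delta)=\eta(1+O(N^2/G))$. For $|\delta|\le N$ we have $f''(H+\delta)=\eta(1+O(N/H))$. The mean value theorem gives
\begin{align*}
f(H+t)+f(H-t)-2f(H)&=\eta\bigl(t^2+O(1/N)\bigr),\\
g(G+w)-g(G)&=\eta\bigl(w+O(1/N)\bigr).
\end{align*}
Let $D$ be the first left-hand side minus the second. For large $M$ we get $D=\eta(t^2-w+\varepsilon)$ with $|\varepsilon|<1/2$. Therefore
\[
w\le t^2\iff\eta+2D\ge0,\qquad\qquad w\ge t^2\iff\eta-2D\ge0 .
\]
Take $N,N^2,H,G,\eta,f(H),g(G)$ as parameters, for each of the two choices of $(f,g)$, and let $\Theta$ consist of their defining conditions. In the inequality needed for either relation, the remaining values of $p$ have positive sign and those of $q$ have negative sign. So it is expressed by three atoms and a linear inequality. \qed
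\end{proof}

To prove item 3 of Theorem~\ref{thm:np}, let $M_0$ be a large constant and $M_{i+1}=M_i^2$. Multiplication up to $M_0$ is defined by a finite disjunction. Suppose that $M_i$ is a parameter and that multiplication up to $M_i$ has a definition of constant size. A constant number of applications of Lemma~\ref{lem:extend} gives multiplication up to any fixed power of $M_i$, with $(i+1)^{O(1)}$ atoms. Use it to add $M_{i+1}=M_i^2$ and $\Theta(M_{i+1},\bm c)$ to the set-up.

By Lemma~\ref{lem:compress}, multiplication up to $M_{i+1}$ is now defined by $\theta$, whose size does not depend on $i$. After $r$ stages the set-up has polynomial size and $M_r\ge2^{2^r}$. This completes the proof of Theorem~\ref{thm:np}.

\section{Satisfiability of Mixed Constraints}\label{sec:mixed}

\begin{theorem}\label{thm:mixed}
Let $P,Q$ be non-empty sets of polynomials of degree at least two with coefficients in $\N$. Suppose that the members of $P\cup Q$ are all monomials or all univariate. If $(P,Q)$ is separated, then $\Sat(P,Q)$ is NEXPTIME-complete. Otherwise it is undecidable.
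\end{theorem}

Hardness is item 3 of Theorem~\ref{thm:np}. We prove the upper bound and then undecidability.

\subsection{Separated Pairs}

The atoms become approximately linear after taking logarithms. We show that, above a suitable gap in the coefficients $\alpha_i$, separation lets all of them be satisfied with room to spare.

Let $\bm x^*$ solve a normal form $S\land C$ with $n$ variables. Choose $s\ge n$, polynomial in the input size, such that $2^s$ bounds $T(S)$ and the degree and coefficient sum of every polynomial in $C$. Each such polynomial $p$ has a leading monomial $\prod_jy_j^{e_j}$, and at positive arguments
\[
\prod_jy_j^{e_j}\le p(\bm y)\le2^s\prod_jy_j^{e_j}.
\]
Decompose $\bm x^*$ by Lemma~\ref{lem:dec}. Let $E=2^{cs^2}$ for a sufficiently large absolute constant $c$. Let $h\ge0$ be least such that $h=m$ or $\alpha_{h+1}>(2^s\alpha_h)^E$, and put $B=2^s\alpha_h$. By minimality, $\log B\le2^{O(s^3)}$. Variables of level at most $h$ are \emph{low}, and the others are \emph{high}. If $h=m$, the solution has exponentially many bits and can be guessed. So assume $h<m$.

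Introduce real unknowns $\xi_{h+1},\dots,\xi_m$. Put $\xi(v)=\xi_{\ell(v)}$ for high $v$ and $\xi(v)=0$ for low $v$. To each atom containing a high variable, associate the \emph{atom form}
\[
\sum_je_j\xi(y_j)-\xi(x)\ \text{ for }x\le p(\bm y),\qquad
\xi(x)-\sum_je_j\xi(y_j)\ \text{ for }x\ge p(\bm y).
\]
Let $\Lambda$ consist of these and the \emph{order forms} $\xi_{i+1}-\xi_i$ for $h<i<m$.

\begin{lemma}\label{lem:strict}
If $(P,Q)$ is separated, there is a rational vector $\xi$ with positive entries at which all order forms are non-negative and all atom forms are positive.
\end{lemma}
\begin{proof}
\emph{Step 1: weak inequalities.} Put $\xi_i^*=\log\alpha_i$. By \eqref{eq:level}, each variable $v$ of $C$ satisfies $0\le\log v^*-\xi^*(v)\le\log B$. Hence $\lambda(\xi^*)\ge-2^{s+1}\log B$ for all $\lambda\in\Lambda$.

Suppose that $\xi_{h+1}\le0$ wherever all forms of $\Lambda$ are non-negative. By Farkas' lemma, $-\xi_{h+1}$ is a non-negative combination of at most $n$ independent forms of $\Lambda$. Cramer's rule bounds the multipliers by $2^{O(s^2)}$. Evaluating at $\xi^*$ gives $\log\alpha_{h+1}\le2^{O(s^2)}\log B$, contrary to the choice of $E$ and $h$. So the cone
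\[
\mathcal K=\{\xi:\xi_{h+1}\ge0,\ \lambda(\xi)\ge0\text{ for all }\lambda\in\Lambda\}
\]
contains a rational point $\xi^\circ$ with $\xi^\circ_{h+1}>0$. By the order forms, all its entries are positive.

\emph{Step 2: strict inequalities.} It suffices to show that each atom form is positive at some rational point of $\mathcal K$, since we can add these points to $\xi^\circ$. Suppose that an atom form $\lambda_0$ vanishes on $\mathcal K$. Apply Farkas' lemma to $-\lambda_0$ and evaluate at $\xi^\circ$. The multiplier of $\xi_{h+1}$ must be zero. We obtain a set $\Lambda_0\subseteq\Lambda$ containing $\lambda_0$, such that a positive combination of its forms is identically zero and each of them vanishes at $\xi^\circ$.

Since $\xi^\circ$ is positive, an atom whose form is in $\Lambda_0$ has a high variable on each side. Assume that the multivariate monomials, if any, belong to $P$. Then, before like terms are collected, every form of $\Lambda_0$ has exactly one negative term. Call its index $u$ the \emph{head}. Vanishing at $\xi^\circ$ gives one of the equations
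\[
\xi^\circ_u=\xi^\circ_{u+1},\qquad
\xi^\circ_u=a\,\xi^\circ_v,\qquad
\xi^\circ_u=\xi^\circ_v/b,\qquad
\xi^\circ_u=\sum_je_j\xi^\circ_{v_j}.
\]
Here $a$ and $b$ are degrees of univariate members of $P$ and $Q$, respectively, and the $e_j$ are exponents of a multivariate monomial. Every index occurring in $\Lambda_0$ is the head of some form in $\Lambda_0$. Otherwise its coefficient in the zero combination would be positive.

If there are multivariate monomials, let $\pi$ be the prime from (S2). Among the indices occurring in $\Lambda_0$, start at one for which $\xi^\circ_u$ has least $\pi$-adic valuation. An equation with head $u$ cannot be of the fourth kind, since $\pi$ divides all $e_j$. As $\pi\nmid b$, an equation of another kind leads to an index that again has least valuation. If there are no multivariate monomials, start anywhere.

In both cases we can follow equations of the first three kinds until a cycle closes. The cycle cannot use only the first kind, which increases the index. Multiplying along it shows that a product of degrees $a$ equals a product of degrees $b$. All degrees are at least two, so both products are non-empty. This contradicts (S1).

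If the multivariate monomials belong to $Q$, every form has exactly one positive term. Take its index as the head. The argument is then the same, with $P$ and $Q$ exchanged and the first equation reading $\xi^\circ_u=\xi^\circ_{u-1}$. \qed
\end{proof}

The procedure guesses the normal form, the vectors $\bm a,\bm b^i$, the index $h$ and $\alpha_1,\dots,\alpha_h$. These take exponentially many bits. It checks the linear conditions on $\bm a,\bm b^i$ and the atoms with only low variables. It then checks by linear programming that a vector $\xi$ as in Lemma~\ref{lem:strict} exists. We have shown that a satisfiable input is accepted.

Conversely, if the checks succeed, scale $\xi$ to an integer vector and set $\alpha_i=t^{\xi_i}$ for $i>h$. The system $S$ holds for all $t$. As $t$ grows, each variable $v$ of $C$ has order $t^{\xi(v)}$. Since the atom forms are positive, all atoms containing a high variable hold for large $t$. Thus $\Sat(P,Q)$ is in NEXPTIME.

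\subsection{Pairs That Are Not Separated}

Here a relation is \emph{definable} if it is a projection of the solution set of a $(P,Q)$-constraint. Suppose that $x=f(y)$ is definable for all large $y$, for a polynomial $f$ of degree $d\ge2$. Shifting $y$ and taking the $(d-2)$th finite difference defines a quadratic polynomial on all of $\N$. This defines squaring, hence multiplication, and $\Sat(P,Q)$ is undecidable. It therefore suffices to define such an $f$.

\begin{lemma}
If (S1) fails, then $\Sat(P,Q)$ is undecidable.
\end{lemma}
\begin{proof}
By composing atoms, we can define $x\le p(y)$ and $x\ge q(y)$ for univariate $p,q$ of the same degree $d\ge2$. The polynomials $(y+j)^d$, $0\le j\le d$, form a basis of the polynomials of degree at most $d$. Let $f$ be their sum.

As $N\to\infty$, the polynomial $p(N(y+j))/N^d$ tends to $(y+j)^d$ times the leading coefficient of $p$. For a large fixed integer $N$, it follows that $f$ is a combination of the $p(N(y+j))$ with positive rational coefficients. So $x\le f(y)$ is definable. The same argument for $q$ defines $x\ge f(y)$. \qed
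\end{proof}

Now suppose that (S2) fails, so that we are dealing with monomials. Call a monomial $\mu$ \emph{upper} if $x\le\mu$ is definable, and \emph{lower} if $x\ge\mu$ is definable. Each class contains $1$ and the variables, and is closed under substitution.

\begin{lemma}\label{lem:mult}
If $P$ contains a multivariate monomial, then for every $r$ there is $K_0\ge2$ such that $\mu^{K_0}$ is upper for every monomial $\mu$ in $r$ variables. The same holds for $Q$ and lower monomials.
\end{lemma}
\begin{proof}
Setting variables to $1$ gives an upper monomial $u^av^{a'}$, and also $u^a$ and $u^{a'}$. Substitution shows that $(uv)^c$ is upper for $c=aa'$. If $c=1$, we may take $c=2$ instead. Iterating, $(u_1\cdots u_{2^h})^{c^h}$ is upper. Choose $h$ with $2^h\ge rc$. Then $\mu_0^{c^h}$ is upper whenever $\mu_0$ has $r$ variables and exponents below $c$.

Put $K_0=c^{h+1}$. Write $\mu\ne1$ as $\mu_0\nu^c$ with such a $\mu_0$. Then $\mu^{K_0}=(\mu_0^{c^h}\nu^{K_0})^c$ is upper by induction on the degree. \qed
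\end{proof}

If both sets contain multivariate monomials, Lemma~\ref{lem:mult} gives a power $y^d$ with $d\ge2$ that is both upper and lower, and we are done. The remaining case takes two steps. We first define the set of $e$th powers for some $e$, and then recover their roots.

\begin{lemma}\label{lem:powers}
Suppose that exactly one of $P,Q$ contains multivariate monomials and that (S2) fails. Then $\{t^e:t\ge1\}$ is definable for some $e\ge2$. Moreover, $u\le v^\rho$ is definable for a dense set of positive rationals $\rho$.
\end{lemma}
\begin{proof}
Assume that the multivariate monomials are in $P$. Pick one of their exponents. Each prime dividing it either divides a degree in $Q$, or fails to divide another such exponent. We can therefore choose exponents $a_1,\dots,a_r$ of multivariate monomials, and a non-empty product $b$ of degrees in $Q$, such that every prime dividing all $a_i$ divides $b$. The monomial $y^b$ is lower, and $u^{a_i}v^{a_i'}$ is upper for some $a_i'\ge1$.

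Take $K_0$ from Lemma~\ref{lem:mult}. The relations $u^{b^j}\le v^{K_0n}$ with $j,n\ge1$ are definable, and the ratios $K_0n/b^j$ are dense. This proves the second claim.

Put $K=K_0\prod_ia_i'$ and $c_i=a_i^{\varphi(K)}$, where $\varphi$ is Euler's function. Substituting in $u^{a_i}v^{a_i'}$ shows that $w^{c_i}\mu^K$ is upper for every monomial $\mu$ in $r$ variables. Write $K=K_iK_i'$, where all primes of $K_i$ divide $a_i$ and $K_i'$ is coprime to $a_i$. Then $c_i\equiv1\pmod{K_i'}$. Every prime of $G=\gcd(K_1,\dots,K_r)$ divides $b$.

Replace $b$ by $b^{j\varphi(K)}$ for a large $j$. We claim that $GK_i'$ divides $b(b-c_i)$. Consider a prime power dividing $GK_i'$. If its prime divides $b$, the prime power divides $b$, as $j$ is large. Otherwise it divides $K_i'$, and $b\equiv1\equiv c_i$ modulo it. This proves the claim.

Every large multiple of $G$ is a combination of $K_1,\dots,K_r$ with positive integer coefficients. Apply this to $b(b-c_i)/K_i'$. For large $j$ we have $b>c_i$ and integers $n_{il}\ge1$ with
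\begin{equation}\label{eq:balance}
K\sum_ln_{il}K_l=b(b-c_i)K_i\qquad(1\le i\le r).
\end{equation}
Consider the following definable system in positive variables:
\begin{equation}\label{eq:rigid}
y_i^b\le w_i,\qquad w_i^b\le w_i^{c_i}\Bigl(\prod_ly_l^{n_{il}}\Bigr)^K\qquad(1\le i\le r).
\end{equation}
For each $t\ge1$, it is solved by $y_i=t^{K_i/G}$ and $w_i=y_i^b$. Conversely, given a solution, put $\tau=\max_ly_l^{1/K_l}$. By \eqref{eq:balance}, for every $i$,
\[
y_i^{b(b-c_i)}\le w_i^{b-c_i}\le\prod_ly_l^{Kn_{il}}\le\tau^{b(b-c_i)K_i}.
\]
At an index attaining the maximum, the two ends agree. Since all $n_{il}$ are positive, $y_l=\tau^{K_l}$ for all $l$. The same chain now gives $w_i=\tau^{bK_i}$ for all $i$.

By B\'ezout's identity, $t=\tau^G$ is rational. Its power $y_1$ is an integer, so $t$ is an integer. Hence $w_1$ ranges exactly over the positive $e$th powers, where $e=bK_1/G\ge2$.

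If the multivariate monomials are in $Q$, exchange upper and lower. Reverse the inequalities in \eqref{eq:rigid} and take the minimum for $\tau$. For the second claim, use $u^{K_0n}\le v^{b^j}$. \qed
\end{proof}

\begin{lemma}
If the conclusions of Lemma~\ref{lem:powers} hold, then $x=t^e$ is definable for all large $t$.
\end{lemma}
\begin{proof}
Choose an available $\rho$ such that $\varepsilon=e\rho-e+1$ lies strictly between $0$ and $1/e$. Let $\Delta$ be the forward difference in $j$. Introduce $e$th powers $x_0,\dots,x_{e^2}$, require $x_0$ to exceed a large constant, and impose
\[
0\le x_j-x_0\le x_0^\rho\quad(0\le j\le e^2),\qquad
\Delta^ex_j=e!\quad(0\le j\le e^2-e).
\]
For large $t$, the values $x_j=(t+j)^e$ satisfy these constraints, since $e\rho>e-1$.

Conversely, write $x_j=(t+\delta_j)^e$ with $\delta_0=0$. The inequalities give $0\le\delta_j\le t^\varepsilon$. The equations read
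\[
\sum_{i=1}^{e}\binom ei\,\Delta^e(\delta_j^{\,i})\;t^{e-i}-e!=0 .
\]
The coefficients of the powers of $t$ are integers of size $O(t^{e\varepsilon})=o(t)$. An integer polynomial with root $t$ and all coefficients smaller than $t$ in absolute value is zero. Taking $i=1$ and $i=e$, we obtain $\Delta^e\delta_j=0$ and $\Delta^e(\delta_j^{\,e})=e!$.

Thus $\delta_j=f(j)$ for a polynomial $f$ of degree below $e$, and $\delta_j^{\,e}=g(j)$ for a monic polynomial $g$ of degree $e$. The polynomial $f^e-g$ has degree at most $e(e-1)$ and has $e^2+1$ zeros, so it vanishes. Then $f$ is linear with leading coefficient $\pm1$. From $f(0)=0$ and $f(1)\ge0$ we get $\delta_j=j$.

Finally, $\Delta^{e-1}x_0=e!\,(t+(e-1)/2)$. This linear equation defines $t$ together with $x_0=t^e$. \qed
\end{proof}

This completes the proof of Theorem~\ref{thm:mixed}.

\section{Logical Consequences}\label{sec:logic}

QFBAPA is the quantifier-free logic of Boolean operations on finite sets with linear constraints on their cardinalities \cite{KR07}. We interpret it over finite non-empty universes. For a monomial $\mu=y_1^{e_1}\cdots y_j^{e_j}$ and set variables $R_1,\dots,R_j$, write $\mu(\bm R)=R_1^{e_1}\times\dots\times R_j^{e_j}$.

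\begin{corollary}
Let $P,Q$ be sets of monomials of degree at least two. Consider conjunctions of a QFBAPA formula with atoms $X=f[\mu(\bm R)]$ for $\mu\in P$ and $f[X]=\mu(\bm R)$ for $\mu\in Q$. Assume that each function symbol occurs once and denotes a total function of the appropriate type. Satisfiability is NP-complete, NEXPTIME-complete or undecidable exactly when $\Sat(P,Q)$ is.
\end{corollary}
\begin{proof}
A function for the first kind of atom exists exactly when $|X|\le\mu(|R_1|,\dots,|R_j|)$ and the two sets are both empty or both non-empty. For the second kind, reverse the inequality. The emptiness conditions are linear formulas.

Name all these cardinalities by integer variables. By \cite{KR07}, every model of a QFBAPA formula can be replaced by one with the same integer values and polynomially many non-empty Venn regions. Guessing those regions leaves a $(P,Q)$-constraint, which gives the upper bounds.

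Conversely, express $x\le\mu(\bm y)$ with fresh sets by $|R_i|=y_i$, $X=f[\mu(\bm R)]$ and $x\le|X|$. Treat more-than atoms in the same way. \qed
\end{proof}

For example, images of $R^2\times R'^2$ can be handled in NP, whereas images of $R^2\times R'$ cannot. Images of cubes can be decided together with surjections onto squares, but images of fourth powers cannot.

\section{Conclusion}\label{sec:concl}

For polynomials with non-negative coefficients, we have found every pair $(P,Q)$ whose satisfiability problem is in NP, and the exact complexity of every one-sided problem. For monomials, and separately for univariate polynomials, the classification covers both directions and has three outcomes. One case remains open: sets used in both directions whose members are neither all monomials nor all univariate. These problems are NEXPTIME-hard, but we have no general criterion for their decidability.

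\end{document}
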